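# PLUME: Unbiased Log Marginal Probability at a Dimension-Free Cost, Nearly Linear in the Encoder's Error

Claude

*Autonomous unpublished manuscript*

## Abstract

SUMO and its successors remove the bias of importance-weighted bounds on the log marginal likelihood, but their cost can grow exponentially with the mismatch between encoder and posterior. We introduce an unbiased estimator whose cost grows almost linearly. For a Gaussian encoder and a smooth, strongly log-concave posterior, its variance-compute product is $O(J\log^8(2+J))$, where $J$ is the Fisher divergence from the encoder to the posterior. The constant is polynomial in the condition number and independent of the latent dimension, and the exponent of $J$ is optimal. A guarded version keeps this bound and is unbiased for every twice continuously differentiable model with a finite ELBO. Under further smoothness, the construction also estimates the gradient.

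## 1 Introduction

A latent variable model explains an observation $x$ through an unobserved vector $z$. Sampling from the model is easy, but its marginal probability $p_\theta(x)$ is an integral over $z$. Training therefore usually relies on an encoder $q(z;x)$ and a lower bound on $\log p_\theta(x)$, such as the ELBO or IWAE (Burda et al., 2016).

Luo et al. (2020) proposed SUMO, which removes the bias of these bounds by randomly truncating a series of IWAE differences. They could not establish finite variance at finite expected cost. Ishikawa & Goda (2021) and Shi & Cornish (2021) obtained both with multilevel differences, under moment conditions on the importance weights.

A finite variance can still be enormous. All of these estimators evaluate the model only at samples from the encoder. When small errors in many latent coordinates accumulate, those samples miss the posterior, and exponentially many are needed.

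In this work we remove that exponential dependence for smooth, strongly log-concave posteriors. We arrange correlated encoder samples over a plane and move them jointly to minimize a convex energy. The expected minimum per unit area is exactly $-\log p_\theta(x)$. Applying Russian roulette to this energy gives PLUME, the PLanar Unbiased Marginal Estimator. Its cost is governed by the quality of the encoder, whatever the dimension. The assumption on the posterior is needed only for efficiency: a guard preserves unbiasedness when it fails.

## 2 Preliminaries

### 2.1 Latent variable models with Gaussian encoders

Fix $x$, $\theta$ and an encoder $q(z;x)=\mathcal N(z;\bar z,\Sigma)$ on $\mathbb R^d$. Write $z=\bar z+\Sigma^{1/2}y$ and $\gamma=\mathcal N(0,I_d)$, and let $U$ be the negative log weight:
$$U(y)=\log q(z;x)-\log p_\theta(x,z),\qquad p_\theta(x)=\mathbb E_\gamma[e^{-U}].\tag{1}$$
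The posterior of $y$ is $\Pi\propto e^{-U}\gamma$. We assume $U\in C^2$ throughout. Cost is the number of evaluations of $(U,\nabla U)$, each one forward and backward pass through the model.

Our variance bounds require, for a given $\kappa\ge2$,
$$\kappa^{-1}I\preceq I+\nabla^2U(y)\preceq\kappa I\quad\text{for all }y.\tag{2}$$
This holds for some $\kappa$ in probabilistic PCA, logistic factor models and random-effects logistic regression. General deep decoders need not satisfy it. The letter $C$ denotes constants bounded by a fixed polynomial in $\kappa$, with no dependence on $d$.

We measure the encoder's error by the Fisher divergence
$$J=\mathbb E_\gamma|\nabla U|^2 .$$
Under (2), the log-Sobolev inequality bounds the ELBO gap by $\kappa J/2$. For Gaussian posteriors, the gap and $J$ agree up to a factor $C$.

### 2.2 Russian roulette estimator

Let $\mathcal R$ be a random integer independent of $\Delta^{(1)},\Delta^{(2)},\dots$, and let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. By the triangle inequality,
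$$\Big\|\sum_{j\le\mathcal R}\frac{\Delta^{(j)}}{\mathbb P(\mathcal R\ge j)}\Big\|_2\le\sum_{j\ge1}\frac{\|\Delta^{(j)}\|_2}{\sqrt{\mathbb P(\mathcal R\ge j)}}.\tag{3}$$
When the right side is finite, the truncated sum has mean $\sum_j\mathbb E\Delta^{(j)}$.

### 2.3 The limits of importance weights

No choice of series or truncation law makes encoder samples sufficient, even under (2).

**Proposition 1.** *There is a constant $c>0$ such that, for all large $d$, two models with $\kappa=3$, $J\le d$ and weights bounded by one have the following property. Any estimator that evaluates the model only at independent encoder samples, at most $e^{cd}$ of them in expectation, has mean squared error at least $cd^2$ on one of the two.*

All proofs are in the appendix.

## 3 PLUME: Unbiased estimation of log probability from a planar field

### 3.1 Log probability as a minimum energy

On $\mathbb R^2$ define
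$$k(s)=2e^{-2\pi|s|^2},\qquad K(s)=(k*k)(s)=e^{-\pi|s|^2},$$
so that $\int k=\int k^2=1$. Let $\xi$ be $\mathbb R^d$-valued white noise on the plane, and put $\eta=k*\xi$. Each $\eta(s)$ has law $\gamma$, and the covariance of $\eta(s)$ and $\eta(s')$ is $K(s-s')I$.

For a measure $\omega$ on the plane and $v\in L^2(\mathbb R^2;\mathbb R^d)$, define
$$F_\omega(v)=\tfrac12\|v\|^2+\int U(\eta+k*v)\,d\omega,\qquad \mathcal E(\omega)=\min_vF_\omega(v).\tag{4}$$
Write $v_\omega$ for the minimizer and $\phi_\omega=\eta+k*v_\omega$ for the displaced field.

Set $h=1/\kappa$ and $Q=[0,h)^2$. The translates of $Q$ by $h\mathbb Z^2$ are called *cells*. For $u\in Q$, let $\nu_u$ put mass $h^2$ on each point of $u+h\mathbb Z^2$. A *rule* is a mixture of the measures $\nu_u$. Lebesgue measure, written $\mathrm{Leb}$, is the uniform mixture. A measure is *admissible* if it has bounded support and is dominated by a rule. Under (2), $F_\omega$ is strongly convex for every admissible $\omega$.

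**Proposition 2.** *Assume (2), and let a square $\Lambda$ grow to the whole plane. For each $s$, the vector $\phi_{\mathrm{Leb}|_\Lambda}(s)$ converges in $L^4$ to a vector with law $\Pi$. Moreover,*
$$\mathbb E\,\mathcal E(\mathrm{Leb}|_\Lambda)/|\Lambda|\to-\log p_\theta(x).$$

This is a form of Parisi–Sourlas dimensional reduction, discussed in Section 4.

### 3.2 Russian roulette over lattices

Suppose $\omega$ has finitely many atoms $s_i$, with masses $\omega_i$. Gradient descent on (4) is then the following recursion, started from $g=0$:
$$\phi_i=\eta(s_i)-\sum_jK(s_i-s_j)\,\omega_jg_j,\qquad g_i\leftarrow g_i+\frac{\nabla U(\phi_i)-g_i}{2\kappa}.\tag{5}$$
The iterate is $v=-k*(g\omega)$, and its objective value is $\sum_i\omega_i[U(\phi_i)+\frac12g_i\cdot(\eta(s_i)-\phi_i)]$.

To isolate the energy of one cell, let $\Lambda_L$ be the union of the cells $hj+Q$ with $|j|_\infty\le L$ and $j$ lexicographically negative. For a rule $\nu$, put
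$$Y^L(\nu)=h^{-2}\big[\mathcal E(\nu|_{\Lambda_L})-\mathcal E(\nu|_{\Lambda_L\cup Q})\big].\tag{6}$$
Let $L_n=\lceil32\kappa^3\log n\rceil$. Define $Y_n(\nu)$ as (6) with $L=L_n$, each minimum being replaced by the objective value after $L_n$ steps of (5).

For independent uniform shifts $u_1,u_2,\ldots\in Q$, let $\nu_{a:b}$ be the average of $\nu_{u_a},\dots,\nu_{u_b}$.

> **Algorithm 1.** Computing PLUME. The input $m\ge2$ is a power of two.
>
> 1. Draw shifts $u_1,\dots,u_m$ once.
> 2. For $N=1,2,4,\dots,m$, average $m/N$ copies of
> $$\Delta_N=Y_m(\nu_{1:N})-Y_m(\nu_{1:N/2}),$$
> with a fresh field $\eta$ for each copy. Omit the second term when $N=1$.
> 3. Draw $\mathcal R\ge0$ with $\mathbb P(\mathcal R\ge j)=2^{-3j/2}$.
> 4. For $j=1,\dots,\mathcal R$, set $N=2^jm$, draw fresh shifts and a fresh field, and compute
> $$\Delta_N=Y_N(\nu_{1:N})-\tfrac12\big[Y_{N/2}(\nu_{1:N/2})+Y_{N/2}(\nu_{N/2+1:N})\big].$$
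> 5. Return the sum of the averages from step 2 plus $\sum_{j\le\mathcal R}2^{3j/2}\Delta_{2^jm}$.

### 3.3 The variance-compute product

**Theorem 3.** *Assume (2). Then $\mathbb E[\mathrm{PLUME}]=\log p_\theta(x)$, the expected cost is at most $Cm\log^4m$, and*
$$\operatorname{Var}[\mathrm{PLUME}]\le C\log^4m\,\Big(\frac Jm+\frac{J^2}{m^2}\Big).\tag{7}$$

The derivative of $\mathcal E(\omega)$ with respect to the noise is $-v_\omega$. The variance of a difference of energies is therefore controlled by the distance between the minimizers, even when the mean of that difference is large. Sharing the shifts in step 2 makes their effect on these means telescope.

With $m=2$, the expected cost is bounded by $C$ and the variance by $C(J+J^2)$. With $m$ of order $J+2$, the variance-compute product is at most $CJ\log^8(2+J)$. Averaging independent copies then gives an unbiased estimator with variance $\varepsilon^2$ at expected cost
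$$C\,(1+J+J/\varepsilon^2)\log^8(2+J).\tag{8}$$

The powers of $J$ and $1/\varepsilon$ cannot be lowered, even for biased estimators. Ge et al. (2020, Theorem 5.1) consider functions $f$ that are $0.5$-strongly convex and $1.5$-smooth. They prove that, for fixed $\delta>0$ and large $d$, no algorithm making $o(d^{1-\delta}\varepsilon^{-(2-\delta)})$ queries estimates $\int e^{-f}$ within a factor $1\pm\varepsilon$ with probability above $3/4$. With the minimizer at the origin, such targets satisfy (2) with $\kappa=2$ and $J\le d/4$.

Appendix A.7 gives an implementation whose arithmetic cost is also nearly linear.

### 3.4 Models that violate the assumption

Condition (2) need not be verified in advance. Random tests give an unbiased estimate of the indicator that it fails, and this estimate can switch to a general-purpose estimator.

**Theorem 4.** *Let $U\in C^2$ satisfy only $\mathbb E_\gamma|U|<\infty$ and $p_\theta(x)<\infty$. Let $\hat L_0$ be any integrable unbiased estimator of $\log p_\theta(x)$ with finite expected cost; one always exists. The guarded estimator of Appendix A.5 is integrable and unbiased, and its expected cost is at most $Cm\log^4m$ plus that of $\hat L_0$.*

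- *If (2) holds, it equals PLUME and never runs $\hat L_0$, so (7) applies.*
- *Otherwise its variance is at most $(1+\delta_m)\operatorname{Var}\hat L_0+\delta_m$. Here $\delta_m$ is finite and decays exponentially in $m$, at a rate depending on the model.*

### 3.5 Unbiased score function

Let $S(y)=\nabla_\theta\log p_\theta(x,z)$. Whenever differentiation under the integral is valid, $\nabla_\theta\log p_\theta(x)=\mathbb E_\Pi S$.

Let $A_L$ be the union of all cells $hj+Q$ with $|j|_\infty\le L$, and put
$$Z^L(\nu)=h^{-2}\int_QS(\phi_{\nu|_{A_L}})\,d\nu .$$
Define $Z_n$ by taking $L=L_n$ and using the field after $L_n$ steps of (5).

**Theorem 5.** *Assume (2). Suppose that $\nabla^2U$ is $\kappa$-Lipschitz, and that $S$ and its Jacobian are $\ell$-Lipschitz, in Euclidean and operator norms. Put $\sigma^2=\mathbb E_\gamma|S-\mathbb E_\gamma S|^2$. Algorithm 1 with $Z_n$ in place of $Y_n$ is unbiased for $\mathbb E_\Pi S$ and has expected cost at most $Cm\log^4m$. Its total variance is at most*
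$$C\log^4m\,\Big(\frac{\sigma^2+\ell^2J}m+\frac{\ell^2J^2}{m^2}\Big).$$

## 4 Related Work

The closest estimators are SUMO (Luo et al., 2020), its multilevel versions (Ishikawa & Goda, 2021; Shi & Cornish, 2021), and the randomized Taylor series of Chopin et al. (2024). Deligiannidis et al. (2024) debias self-normalized importance sampling with coupled chains. Proposition 1 applies to any log probability estimate that uses the model only through encoder samples. Methods that move their samples escape it. Rischard et al. (2018) combine unbiased MCMC with path sampling (Gelman & Meng, 1998) to estimate log normalizing constants. Ruiz et al. (2021) and Chada et al. (2023) estimate gradients or posterior expectations without bias. We know of no bound like (8) for these methods.

Among biased estimators for log-concave targets, that of Ge et al. (2020) uses $\tilde O(d^{4/3}/\varepsilon^2)$ queries at fixed condition number. Sampling has since become faster. Chen et al. (2026) reach dimension dependence $d^{1/5}$ at high accuracy. OpenAI (2026) reaches $d^{\delta}$ for every $\delta>0$, at constant accuracy and condition number two. Such bounds grow with $d$ and concern approximate samples. A preprint on exact Gaussian tilting (arXiv:2612.35381) gives dimension-free sampling bounds, using a normalizer estimate with a prescribed error and failure probability. Bound (8) concerns an exactly unbiased estimate and depends only on $J$ and $\kappa$. An encoder centered at the mode has $J\le Cd$, so (8) also improves the dimension dependence of Ge et al., though with a larger power of $\kappa$.

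Dimensional reduction is due to Parisi & Sourlas (1979). Rigorous versions include Klein et al. (1984) and Brydges & Imbrie (2003). Albeverio et al. (2020, Theorem 4) identify the one-point law of a planar elliptic equation with convex potential as a Gibbs measure. Proposition 2 is the counterpart for a Gaussian kernel, and we prove it directly.

Several other ingredients are borrowed. Expected optima represent log partition functions in perturb-and-MAP methods (Hazan & Jaakkola, 2012). Adding one cell at a time follows the sequential cavity method (Gamarnik & Katz, 2009). The level structure follows Giles (2008) and Rhee & Glynn (2015), and the differences in step 4 follow Blanchet & Glynn (2015). Our locality estimate uses the argument of Combes & Thomas (1973).

## 5 Conclusion

For well-conditioned log-concave posteriors, exact unbiasedness costs a number of model evaluations nearly linear in the encoder's Fisher divergence, in any dimension. The results are theoretical: we ran no experiments, and the constants are large. Two open problems are to replace $J$ by the ELBO gap and to obtain a comparable variance bound without convexity.

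## A Appendix

We assume (2) except in A.5. The unsubscripted norm and the inner product are those of $L^2(\mathbb R^2;\mathbb R^d)$, and $k_s=k(\cdot-s)$.

We write $D$ for the Malliavin derivative with respect to $\xi$, and use these standard facts (Nualart, 2006; Bogachev, 1998, Chapter 5):

- $D$ is closed and obeys the chain rule.
- Functionals that are Lipschitz under $L^2$ shifts of $\xi$ lie in its domain.
- $\mathbb E[X\,\xi(f)]=\mathbb E\langle DX,f\rangle$.
- The Poincaré inequality $\operatorname{Var}X\le\mathbb E\|DX\|^2$ holds.

Put $J_*=(\mathbb E_\gamma|\nabla U|^4)^{1/2}$. Applying the Poincaré inequality to $|\nabla U|^2$ gives
$$J_*^2\le J^2+4\kappa^2J.\tag{9}$$

### A.1 Convexity and locality

By Poisson summation, every rule satisfies
$$k*\nu\le\Big(\sum_{j\in\mathbb Z}e^{-\pi\kappa^2j^2/2}\Big)^2\le1+\frac1{2\kappa}.$$
Jensen's inequality gives $|k*v|^2\le k*|v|^2$. Hence, for $\omega$ dominated by a rule,
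$$\int|k*v|^2d\omega\le\Big(1+\frac1{2\kappa}\Big)\|v\|^2,\qquad\|k*(g\omega)\|^2\le2\int|g|^2d\omega.\tag{10}$$
The second bound is the adjoint of the first. Also $|(k*v)(s)|\le\|v\|$ for every $s$.

Let $H(s)$ be symmetric matrices with $\kappa^{-1}I\preceq I+H(s)\preceq\kappa I$, and define $Tv=k*(H\,(k*v)\,\omega)$. By (10),
$$\frac1{2\kappa}I\preceq I+T\preceq2\kappa I .$$
We have $\nabla F_\omega(v)=v+k*(\nabla U(\eta+k*v)\,\omega)$. A difference of two gradients has the form $(I+T)(v-v')$, with $H$ an averaged Hessian of $U$. Thus $F_\omega$ is $(2\kappa)^{-1}$-strongly convex and $2\kappa$-smooth, and the iterates $v^{(t)}$ of (5) satisfy
$$\|v_\omega\|^2\le C\!\int|\nabla U(\eta)|^2d\omega,\qquad\|v^{(t)}-v_\omega\|\le e^{-t/(4\kappa^2)}\|v_\omega\|,\qquad0\le F_\omega(v^{(t)})-\mathcal E(\omega)\le\kappa\|v^{(t)}-v_\omega\|^2.\tag{11}$$

The envelope theorem gives two identities. The second requires $\omega+\omega'$ to be admissible:
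$$D\mathcal E(\omega)=-v_\omega,\qquad\mathcal E(\omega+\omega')-\mathcal E(\omega)=\int_0^1\!\!\int U(\phi_{\omega+\lambda\omega'})\,d\omega'\,d\lambda.\tag{12}$$

Put $\alpha=1/(16\kappa^2)$. If $\psi$ is $\alpha$-Lipschitz and bounded above, then
$$\|e^\psi(I+T)^{-1}f\|\le4\kappa\|e^\psi f\|.\tag{13}$$
Indeed, $k(t-s)k(s-t')=4e^{-\pi|t-t'|^2}e^{-4\pi|s-(t+t')/2|^2}$, so the kernel of $T$ has norm at most $4\kappa e^{-\pi|t-t'|^2}$. Schur's test gives
$$\|e^\psi Te^{-\psi}-T\|\le4\kappa\int e^{-\pi|t|^2}(e^{\alpha|t|}-1)\,dt\le4\kappa\alpha=\frac1{4\kappa}.$$
Therefore $I+e^\psi Te^{-\psi}$ has an inverse of norm at most $4\kappa$, which proves (13).

**Lemma 6.** *Let $\omega,\omega'$ be deterministic and admissible. For $p\in\{2,4\}$, write $G_2=J^{1/2}$ and $G_4=J_*^{1/2}$. Then*
$$\|\phi_\omega(s)-\eta(s)\|_p+\|\nabla U(\phi_\omega(s))\|_p\le CG_p .$$
*If $\omega$ and $\omega'$ agree on the open disc of radius $R\ge0$ about $s$, then*
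$$\|\phi_\omega(s)-\phi_{\omega'}(s)\|_p\le Ce^{-\alpha R/2}G_p,\qquad\|U(\phi_\omega(s))-U(\phi_{\omega'}(s))\|_2\le Ce^{-\alpha R/2}J_*.$$

*Proof.* Subtracting the two optimality conditions gives
$$(I+T)(v_\omega-v_{\omega'})=k*\big(\nabla U(\phi_{\omega'})(\omega'-\omega)\big).$$
Apply (13) with $\psi=-\alpha|\cdot-s|$. We have $\|e^\psi k_{s'}\|\le Ce^{\psi(s')}$ and $\|e^{-\psi}k_s\|\le C$, so
$$|\phi_\omega(s)-\phi_{\omega'}(s)|\le C\int e^{-\alpha|s'-s|}\,|\nabla U(\phi_{\omega'}(s'))|\;|\omega-\omega'|(ds').$$
An admissible measure gives each cell mass at most $h^2$, so it integrates $e^{-\alpha|\cdot-s|/2}$ to at most $C$.

Take $\omega'=0$, for which $\phi_{\omega'}=\eta$. Minkowski's inequality and the Lipschitz bound on $\nabla U$ give the first claim. Inserting that claim into the display gives the second. The third follows by Cauchy–Schwarz from $|U(y+a)-U(y)|\le|\nabla U(y)||a|+\kappa|a|^2$. ∎

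### A.2 Derivation of the energy identity

We prove Proposition 2.

**The limit field.** By Lemma 6, $\phi_{\mathrm{Leb}|_\Lambda}(s)$ converges in $L^4$ to a limit $\phi(s)$, exponentially fast in the distance from $s$ to $\Lambda^c$. The limit does not depend on the choice of squares. Hence $\phi(s)$ is obtained from $\phi(0)$ by translating $\xi$. The optimality condition passes to the limit:
$$\phi(0)=\eta(0)-\int K(s)\nabla U(\phi(s))\,ds.\tag{14}$$

**Its derivative.** Fix $\Lambda$ and shift $\xi$ by $\epsilon f$. The optimality conditions show that $\epsilon f$ plus the change in the minimizer equals $\epsilon(I+T_\epsilon)^{-1}f$, where $T_\epsilon$ is built from averaged Hessians. So the field at $s$ is Lipschitz under shifts. Letting $\epsilon\to0$ gives
$$D\big(a\cdot\phi_{\mathrm{Leb}|_\Lambda}(s)\big)=(I+T_\Lambda)^{-1}k_sa,\qquad a\in\mathbb R^d,$$
where $T_\Lambda$ uses the Hessian along that field.

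Along $\Lambda=[-n,n)^2$, the fields converge almost surely at almost every $s$. The bounded Hessians converge too, so $T_\Lambda$ converges strongly to the operator $T$ built from $H=\nabla^2U(\phi)$ and $\mathrm{Leb}$. The inverses are uniformly bounded, so they converge strongly to $B=(I+T)^{-1}$. Since $D$ is closed,
$$D(a\cdot\phi(s))=Bk_sa .$$

**A commutator identity.** Fix $i\in\{1,2\}$ and $a,b\in\mathbb R^d$, and put $f=Bk_0a$ and $f'=Bk_sb$. Then
$$f=k_0a-k*(H(k*f)),\qquad f'=k_sb-k*(H(k*f')).$$
In particular $\|\partial_if\|\le C|a|$ and $\|\partial_if'\|\le C|b|$. Applying (13) with $\psi=\alpha\min(|t|,n)$ and letting $n\to\infty$ shows that $|t|f$ and $|t|f'$ lie in $L^2$.

The operator $\mathcal A=t_i+\partial_i/(4\pi)$ satisfies $\mathcal Ak_s=s_ik_s$, and hence $\mathcal A(k*g)=k*(t_ig)$. It follows that
$$\mathcal Af=-k*(t_iH(k*f)),\qquad\mathcal Af'=s_ik_sb-k*(t_iH(k*f')).$$
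In $\langle f,\mathcal Af'\rangle-\langle\mathcal Af,f'\rangle$, the terms containing $H$ cancel because $t_iH$ is symmetric. By the definition of $\mathcal A$, this difference also equals $\langle f,\partial_if'\rangle/(2\pi)$. Thus
$$\langle Bk_0a,\partial_iBk_sb\rangle=2\pi s_i\langle Bk_0a,k_sb\rangle.\tag{15}$$

**Translations.** Let $X,W$ lie in the domain of $D$, with $\mathbb E\|\partial_iDW\|^2<\infty$ for $i=1,2$. Let $W_s$ be the translate of $W$ by $s$. Then
$$\partial_{s_i}\mathbb E[XW_s]=-\mathbb E\langle DX,\partial_iDW_s\rangle.\tag{16}$$
To see this, let $x_n$ and $w_n$ be the symmetric Wiener chaos kernels of $X$ and $W$. Then $\mathbb E[XW_s]=\sum_nn!\langle x_n,w_{n,s}\rangle$, where $w_{n,s}$ is $w_n$ translated in all $n$ arguments. By symmetry, termwise differentiation gives $-\sum_nn\,n!\langle x_n,\partial_iw_{n,s}\rangle$, with the derivative acting on the first argument. This is the right side of (16). The differentiated series converges uniformly by Cauchy–Schwarz, because
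$$\sum_nn\,n!\|x_n\|^2=\mathbb E\|DX\|^2,\qquad\sum_nn\,n!\|\partial_iw_n\|^2=\mathbb E\|\partial_iDW\|^2 .$$

**The law of $\phi(0)$.** Take $\chi\in C_c^1(\mathbb R^d)$ and a coordinate vector $e_j$. Set
$$X=\chi(\phi(0)),\qquad a=\nabla\chi(\phi(0)),\qquad W_s=\partial_jU(\phi(s)),\qquad\Gamma(s)=\mathbb E[XW_s].$$
The chain rule gives $DX=Bk_0a$ and $DW_s=Bk_sH(s)e_j$. By (15) and (16),
$$\nabla\Gamma(s)=-2\pi s\,\varrho(s),\qquad\varrho(s)=\mathbb E\langle Bk_0a,k_sH(s)e_j\rangle .$$
Both $\Gamma$ and $\varrho$ are bounded. Integrating by parts along rays in polar coordinates, and using $K=k*k_0$, gives
$$\int K(s)\,(\Gamma(0)-\Gamma(s))\,ds=\int K(s)\varrho(s)\,ds=\mathbb E\langle Bk_0a,Tk_0e_j\rangle .$$
Gaussian integration by parts gives $\mathbb E[X\eta_j(0)]=\mathbb E\langle Bk_0a,k_0e_j\rangle$. Adding these identities and using (14),
$$\mathbb E\big[X\,(\phi_j(0)+\partial_jU(\phi(0)))\big]=\mathbb E\langle Bk_0a,(I+T)k_0e_j\rangle=\mathbb E\,\partial_j\chi(\phi(0)).$$
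Let $P$ be the law of $\phi(0)$, and put $V(y)=|y|^2/2+U(y)$. Replacing $\chi$ by $\chi e^V$ shows that $\int\partial_j\chi\,e^VdP=0$ for all $\chi$ and $j$. So $e^VP$ is a multiple of Lebesgue measure, and $P=\Pi$.

**The energy.** For $\lambda\in[0,1]$, the potential $\lambda U$ also satisfies (2). Hence $\phi_{\lambda\mathrm{Leb}|_\Lambda}(s)$ converges to a vector with law $\Pi_\lambda\propto e^{-\lambda U}\gamma$. By Lemma 6,
$$\mathbb E\,U(\phi_{\lambda\mathrm{Leb}|_\Lambda}(s))=\mathbb E_{\Pi_\lambda}U+O\big(CJ_*e^{-\alpha\,\mathrm{dist}(s,\Lambda^c)/2}\big).\tag{17}$$
Now (12) gives
$$\frac{\mathbb E\,\mathcal E(\mathrm{Leb}|_\Lambda)}{|\Lambda|}\to\int_0^1\mathbb E_{\Pi_\lambda}U\,d\lambda=-\log\mathbb E_\gamma e^{-U}.\qquad∎$$

### A.3 Convergence of $\Delta_N$

**Lemma 7.** *For each deterministic rule $\nu$, $Y^L(\nu)$ has an $L^2$ limit $Y^\infty(\nu)$. Along growing squares $\Lambda$ made of cells,*
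$$e(\nu):=\mathbb EY^\infty(\nu)=-\lim\mathbb E\,\mathcal E(\nu|_\Lambda)/|\Lambda|.$$
*If $\nu$ is a finite mixture of lattices and $L_n\le L\le\infty$, then*
$$\|Y_n(\nu)-Y^L(\nu)\|_2\le CJ_*/n.\tag{18}$$

*Proof.* By (12),
$$Y^L(\nu)=-h^{-2}\int_0^1\!\!\int_QU(\phi_{\nu|_{\Lambda_L}+\lambda\nu|_Q})\,d\nu\,d\lambda .$$
Lemma 6 therefore gives $\|Y^L-Y^{L'}\|_2\le CJ_*e^{-\alpha hL/2}$ for $L'\ge L$. This proves convergence, and the bound is at most $CJ_*/n$ when $L=L_n$. By (11), the optimization error has $L^2$ norm at most $CL_n^2e^{-L_n/(2\kappa^2)}J_*\le CJ_*/n$. This proves (18).

Next, add the cells of $\Lambda$ in lexicographic order. Consider a cell at distance $R$ from $\Lambda^c$. By periodicity of $\nu$, stationarity of $\eta$ and Lemma 6, adding it changes the expected energy by $-h^2e(\nu)+O(CJ_*e^{-\alpha R/2})$. The errors sum to $o(|\Lambda|)$. ∎

**Lemma 8.** *Let $A$ be a finite union of cells, and abbreviate $\mathcal E_{a:b}=\mathcal E(\nu_{a:b}|_A)$. Conditioning on $u$ means conditioning on all shifts. For even $N$:*

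*(a) $\mathbb E\operatorname{Var}(\mathcal E_{1:1}\mid u)\le C|A|J$ and $\mathbb E\operatorname{Var}(\mathcal E_{1:N}-\mathcal E_{1:N/2}\mid u)\le C|A|J/N$.*

*(b) $\|\mathcal E_{1:N}-\frac12(\mathcal E_{1:N/2}+\mathcal E_{N/2+1:N})\|_2\le C|A|J_*/N$.*

*(c) $\|e(\nu_{1:N})-\log p_\theta(x)\|_2\le CJ_*/N$.*

*Proof.* Put $\omega=\nu_{1:N}|_A$ and $\omega_*=\mathrm{Leb}|_A$. Let $v_*$ and $\phi_*$ be the minimizer and field for $\omega_*$. Then
$$r:=\nabla F_\omega(v_*)=\frac1N\sum_{i=1}^Nr_i,\qquad r_i=k*\big(\nabla U(\phi_*)\,(\nu_{u_i}|_A-\omega_*)\big).$$
Given $\eta$, the $r_i$ are independent, identically distributed and centered. By (10) and Lemma 6, $\mathbb E\|r_i\|^2\le C|A|J$ and $\mathbb E\|r_i\|^4\le C|A|^2J_*^2$. Expanding the second and fourth powers of the sum gives, for every $N\ge1$,
$$\mathbb E\|r\|^2\le C|A|J/N,\qquad\mathbb E\|r\|^4\le C|A|^2J_*^2/N^2.\tag{19}$$
Strong convexity gives $\|v_\omega-v_*\|\le2\kappa\|r\|$, and also
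$$\mathcal E(\omega)=\mathcal E(\omega_*)+\int U(\phi_*)\,d(\omega-\omega_*)-\mathrm{Rem},\qquad0\le\mathrm{Rem}\le\kappa\|r\|^2.\tag{20}$$

For (a), apply the Poincaré inequality with $D\mathcal E(\omega)=-v_\omega$. The first bound follows from (11). For the second, compare both minimizers with $v_*$ and use (19).

For (b), the first two terms of (20) are affine in $\omega$, so they cancel. The remainders are bounded by (19).

For (c), take $A=\Lambda$, average (20) over $\eta$, and divide by $|\Lambda|$. Both $\omega$ and $\omega_*$ have mass $h^2$ in every cell, so (17) shows that the linear term tends to zero. Proposition 2 and Lemma 7 then give
$$0\le e(\nu_{1:N})-\log p_\theta(x)\le\kappa\liminf_\Lambda\mathbb E[\|r\|^2\mid u]/|\Lambda| .$$
Square this inequality and apply Fatou's lemma, Jensen's inequality and (19). ∎

### A.4 Mean, variance and cost of PLUME

We prove Theorem 3. The regions in (6) have area at most $CL^2$.

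Let $\mathsf H$ be the sum of the averages in step 2. By Lemma 8(a) and (18), for $N\le m$,
$$\mathbb E\operatorname{Var}(\Delta_N\mid u)\le C\big(J\log^2m/N+J_*^2/m^2\big).$$
All copies are independent given the shifts. Multiplying by $N/m$ and summing over dyadic $N\le m$ gives
$$\mathbb E\operatorname{Var}(\mathsf H\mid u)\le C\big(J\log^3m/m+J_*^2/m^2\big).$$
The conditional means telescope to $\mathbb E[\mathsf H\mid u]=\mathbb E[Y_m(\nu_{1:m})\mid u]$. By (18) and Lemma 8(c), this is within $CJ_*/m$ of $\log p_\theta(x)$ in $L^2$. Its variance is therefore at most $CJ_*^2/m^2$.

For $N>m$, use (18) to replace all three terms of $\Delta_N$ by their versions $Y^{L_N}$. Lemma 8(b) then gives
$$\|\Delta_N\|_2\le CJ_*\log^2N/N .$$
By (3), the roulette sum has $L^2$ norm at most
$$\sum_{j\ge1}2^{3j/4}\,\frac{CJ_*\log^2(2^jm)}{2^jm}\le\frac{CJ_*\log^2m}m .$$
Combining these bounds with (9) proves (7).

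The two halves in step 4 have the same law, so the unconditional means telescope as well. By (18) and Lemma 8(c),
$$\mathbb E[\mathrm{PLUME}]=\lim_{N\to\infty}\mathbb EY_N(\nu_{1:N})=\log p_\theta(x).$$

Computing $Y_n(\nu_{1:N})$ takes at most $CN\log^3n$ evaluations. Step 2 therefore costs at most $Cm\log^4m$. The expected cost of step 4 is at most
$$C\sum_{j\ge1}2^{-j/2}m\log^3(2^jm)\le Cm\log^3m.\qquad∎$$

### A.5 The guarded estimator

We prove Theorem 4. A *test* draws independent $y,y'\sim\gamma$ and passes if
$$\kappa^{-1}|y-y'|^2\le|y-y'|^2+(\nabla U(y)-\nabla U(y'))\cdot(y-y')\le\kappa|y-y'|^2 .$$
Let $\beta$ be its failure probability. By continuity, $\beta=0$ exactly when (2) holds. We construct two independent variables.

*The variable $\tilde L$.* Draw $\mathcal R$ and run $N=2^{\mathcal R}m$ tests, followed by Algorithm 1 with this $\mathcal R$. Return zero if a test fails, or if any point $y$ evaluated by the algorithm violates either bound
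$$|\nabla U(y)-\nabla U(0)|\le\kappa|y|,\qquad|U(y)-U(0)|\le|\nabla U(0)||y|+\kappa|y|^2 .$$
Otherwise return the algorithm's output.

*The variable $\mathcal I$.* Draw $\mathcal M$ with $\mathbb P(\mathcal M\ge j)=\min(1,m^2/j^2)$, and run $\mathcal M$ tests. If the first failure is test $j$, set $\mathcal I=1/\mathbb P(\mathcal M\ge j)$. If none fails, set $\mathcal I=0$.

The guarded estimator is
$$(1-\mathcal I)\tilde L+\mathcal I\hat L_0,$$
where $\hat L_0$ is independent and is run only if $\mathcal I\ne0$. The tests have expected cost $O(m)$. Under (2), $\mathcal I=0$ and $\tilde L=\mathrm{PLUME}$.

Now suppose $\beta>0$, and allow constants to depend on the model. The first failure time is geometric, so $\mathbb E\mathcal I=1$ and
$$\operatorname{Var}\mathcal I\le\sum_{j>m}\beta(1-\beta)^{j-1}j^2/m^2=O((1-\beta)^m).$$

Let $\eta_{\max}$ be the largest $|\eta(s)|$ over the fields and atoms used. We have $K*\omega\le2$. So, while the two bounds above hold, a step of (5) multiplies $1+\eta_{\max}+\max_i|g_i|$ by at most a constant. Each minimization takes $O(\log N)$ steps, and the number of atoms and the roulette weights are polynomial in $N$. Hence $|\tilde L|\le N^{O(1)}(1+\eta_{\max})^2$, and
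$$\mathbb E[\tilde L^2\mid\mathcal R]\le(1-\beta)^NN^{O(1)} .$$
This is bounded uniformly in $\mathcal R$ and $m$. By independence, the guarded estimator is integrable with mean $\mathbb E\hat L_0=\log p_\theta(x)$. Its variance is
$$\operatorname{Var}(\mathcal I)\,\mathbb E(\tilde L-\log p_\theta(x))^2+(1+\operatorname{Var}\mathcal I)\operatorname{Var}\hat L_0 ,$$
which gives the stated bound.

Finally, the multilevel IWAE estimator supplies a valid $\hat L_0$. Start from $\mathrm{IWAE}_1$ and apply the roulette of step 3 to the differences between $\mathrm{IWAE}_{2^j}$ and the average of its two half-sample versions. These differences are nonnegative by concavity, so Tonelli's theorem gives integrability and mean $\lim_N\mathbb E\,\mathrm{IWAE}_N$. This limit is $\log p_\theta(x)$ by uniform integrability, since $\mathrm{IWAE}_N$ lies between the sample means of $-U$ and $e^{-U}$. The expected cost is finite. ∎

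### A.6 Gradient of the log probability

We prove Theorem 5. By scaling and subtracting a constant, assume $\ell=1$ and $\mathbb E_\gamma S=0$. Lemma 6 and (11) give
$$\|S(\phi_\omega(s))\|_2^2\le C(\sigma^2+J),\qquad\|Z_n(\nu)-Z^L(\nu)\|_2\le C\sqrt J/n\quad(L\ge L_n).$$
Proposition 2 and Lemma 6 also give $|\mathbb EZ^{L_n}(\mathrm{Leb})-\mathbb E_\Pi S|\le C\sqrt J/n$.

Use the notation of Lemma 8 with $A=A_L$. The difference $Z^L(\nu_{1:N})-Z^L(\mathrm{Leb})$ equals $h^{-2}\int_QS(\phi_*)\,d(\omega-\omega_*)$, up to an error of size at most $\|v_\omega-v_*\|$. That integral is an average of $N$ conditionally independent centered terms. Hence
$$\|Z^L(\nu_{1:N})-Z^L(\mathrm{Leb})\|_2^2\le C(\sigma^2+L^2J)/N .$$
As in A.4, step 2 therefore has total variance at most $C\log^3m\,(\sigma^2+J)/m$. Also $\mathbb EZ_N(\nu_{1:N})\to\mathbb E_\Pi S$.

For step 4, we expand the minimizer to first order. Put $H=\nabla^2U(\phi_*)$, and for a signed measure $\mu$ write $T_\mu f=k*(H(k*f)\mu)$. Define
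$$\mu_i=\nu_{u_i}|_A-\omega_*,\qquad\bar\mu=\omega-\omega_*,\qquad B=(I+T_{\omega_*})^{-1},\qquad w=-Br .$$
The Lipschitz bound on $\nabla^2U$, together with (10) and $|k*w|\le\|w\|$, gives
$$\|\nabla F_\omega(v_*+w)-T_{\bar\mu}w\|\le C\|w\|^2,\qquad T_{\bar\mu}w=-N^{-2}\sum_{i,j}T_{\mu_i}Br_j .$$
Given $\eta$, each term with $i\ne j$ is centered in both of its shifts. Two such terms are orthogonal unless their unordered index pairs agree. There are only $N$ diagonal terms, and $\|T_{\mu_i}B\|\le C$. So the double sum, with its factor $N^{-2}$, has root mean square at most $CL\sqrt J/N$. By strong convexity and (19), $\|v_\omega-v_*-w\|$ has root mean square at most
$$\rho:=C(L\sqrt J+L^2J_*)/N .$$

Taylor expansion of $S$ now shows that, up to an $L^2$ error $C\rho$, the quantity $h^2Z^L(\nu_{1:N})$ equals
$$\int_QS(\phi_*)\,d\omega+\int_Q\nabla S(\phi_*)(k*w)\,d\omega_*+\int_Q\nabla S(\phi_*)(k*w)\,d\bar\mu .$$
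The third term is a double sum of the same kind, with $L^2$ norm at most $C\rho$. The first two are affine in $\omega$, so they cancel in $\Delta_N$. Thus
$$\|\Delta_N\|_2\le C(\sqrt J+J_*)\log^2N/N\qquad(N>m).$$
The roulette, telescoping and cost calculations of A.4 complete the proof. ∎

### A.7 Arithmetic cost

Dense kernel matrices can be avoided. For multi-indices $j\in\mathbb N_0^2$, put
$$E_j(s)=e^{-\pi|s|^2}\big((2\pi)^{|j|}/j!\big)^{1/2}s^j .$$
Then $K(s-s')=\sum_jE_j(s)E_j(s')$, so $k_s=\sum_jE_j(s)f_j$ for an orthonormal family $(f_j)$. Let $P$ project onto the $f_j$ with $|j|\le M$. When computing $Y_n$, replace $k_s$ by $Pk_s$. This preserves (10) and (11), with $\eta$ replaced by its truncation $\eta^P$, and it leaves $O(M^2)$ Gaussian vectors.

The quantity $\|k_s-Pk_s\|^2$ is the probability that a Poisson variable of mean $2\pi|s|^2$ exceeds $M$. Taking $M=C\log^2(nd)$ makes it at most $n^{-4}/d$ on $A_{L_n}$. For any $v$, the exact and truncated fields then differ at $s$ by at most
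$$|\eta(s)-\eta^P(s)|+n^{-2}\|v\|,$$
and the first term has $L^4$ norm at most $2n^{-2}$. By (11), the norms of both minimizers have $L^4$ norm at most $CL_n(1+J_*)^{1/2}$.

Evaluate each objective at the other's minimizer and expand $U$. The two minima differ by at most $CL_n^4(1+J_*)/n^2$ in $L^2$. So (18) holds with $1+J_*$ in place of $J_*$. Theorem 3 follows as before, with the extra variance term $C\log^4m/m^2$. Each evaluation now needs $O(dM^2)$ additional operations, for an expected total of at most $C\,dm\log^8(dm)$.

### A.8 Lower bound for encoder samples

We prove Proposition 1. Let $f(t)=(3/4-t)_+^3$, and define
$$U_0(y)=\tfrac12|y|^2,\qquad U_1(y)=U_0(y)+\tfrac d{10}f(|y|^2/d).$$
With $t=|y|^2/d$, the added term has Hessian $\frac1{10}\big(2f'(t)I+4f''(t)yy^\top/d\big)$, whose norm is below one. Both models therefore satisfy (2) with $\kappa=3$. Also $U_i\ge0$ and $|\nabla U_i(y)|\le|y|$, so the weights are at most one and $J\le d$.

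Let $p_0,p_1$ be the two marginal probabilities. The first posterior is $\mathcal N(0,I/2)$, and under it $|y|^2\le5d/8$ except with probability $e^{-d/100}$. Hence
$$p_1/p_0\le e^{-d/5120}+e^{-d/100},$$
and $\log p_0-\log p_1\ge c'd$ for some $c'>0$ and all large $d$.

The models agree outside the ball $|y|^2\le3d/4$, which has $\gamma$-probability at most $e^{-d/64}$. Suppose an estimator draws at most $\frac12e^{d/64}$ samples in expectation under $U_0$. By Wald's identity, with probability at least one half none of them enters the ball. On that event, coupled runs on the two models return the same value. The two mean squared errors therefore sum to at least $(c'd)^2/4$. ∎
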